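# Accuracy Limits of optima_tt for Log-Concave Functions Given in the Tensor Train Format

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optima_tt algorithm searches for the largest element of a tensor in the tensor train (TT) format by keeping the $K$ prefixes with the largest marginals of the squared tensor. Its known guarantee for $d$ modes of size $N$, a loss of at most $N^{d-1}$ in the squared value, deteriorates as the grid is refined. We determine how far it can be improved for positive continuous log-concave functions, with $K$ fixed and uniform grids in the limit $N\to\infty$. The worst-case loss lies between $d!/2$ and $e^{8d}d!$. The lower bound holds at polynomial TT-rank, and, if the rank is not restricted, for every order of the variables at once. For TT-ranks at most $R$ and $d,R\ge2$, the worst-case loss is $\min(d,R)^{\Theta(d)}$. For the wider class in which only the one-dimensional conditional marginals are log-concave, it is $(\Theta(R))^{2(d-1)}$.

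---

**The optima_tt method** of Chertkov, Ryzhakov, Novikov and Oseledets [1] optimizes a tensor given in the TT-format [2] in one sweep over its cores. It reads the squared tensor as a probability distribution and replaces each step of sequential sampling by a choice of the most probable values. The reported experiments are very accurate, but the proved estimate allows a loss of a factor $N$ per variable. For a discretized function this estimate becomes empty under grid refinement. The authors of [1] ask which properties of a function make the method effective. They also suggest merging indices, choosing their order at runtime, and transforming the function.

We study these questions for log-concave functions. This is a natural first case, since the marginals are then unimodal and no narrow peak can hide behind a plateau. Our contributions are as follows. All of them concern positive continuous functions on sufficiently fine uniform grids.

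- We prove two estimates of the loss that do not depend on the grid size: $e^{O(d)}d!$, and $(O(R))^{2(d-1)}$ for TT-ranks at most $R$.
- We construct a log-concave function of polynomial TT-rank on which the loss is at least $d!/2$. A variant loses $(d-j)!/2$ even with $N^j$ candidates, or after merging the first $j$ indices.
- We construct a log-concave function, with no bound on its ranks, on which every order of the variables loses $d!/2$.
- We show that the rank estimate is sharp up to a constant factor in the exponent when $2\le R\le d$. In the wider class for which we prove it, it is sharp up to $e^{O(d)}$.

## BACKGROUND

Throughout, $F$ is a positive continuous function on $[0,1]^d$, $f=F^2$, and logarithms are natural. Other cubes are identified with $[0,1]^d$ by rescaling. The function $F$ is given in the TT-format with ranks $R_1,\dots,R_{d-1}$ if
$$F(x)=G_1(x_1)G_2(x_2)\cdots G_d(x_d),\qquad G_k(x_k)\in\mathbb R^{R_{k-1}\times R_k},\quad R_0=R_d=1 .$$
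Sampling $F$ at the nodes $(n-\frac12)/N$, $n=1,\dots,N$, in each variable gives a TT-tensor $\mathcal Y$ with the same representation ranks. We put $\mathcal P=\mathcal Y\odot\mathcal Y$.

By *the algorithm* we mean the maximization routine optima_tt_max. By [1, Theorems 1 and 2], it acts as follows. The *score* of a prefix $(n_1,\dots,n_k)$ is the sum of $\mathcal P$ over all its completions. At step $k$, every retained prefix is extended in all $N$ ways, and the $K$ extensions with the largest scores are retained. Ties are broken arbitrarily. The output $\tilde n$ is the best multi-index retained at step $d$. Its *loss* is
$$L=\max\mathcal P\,/\,\mathcal P[\tilde n].$$
The corresponding ratio for $\mathcal Y$ is $\sqrt L$. Theorem 4 of [1] and its corollaries give
$$L\le N^{d-j}\quad\text{for } K\ge N^{j-1}. \tag{1}$$

We write $x_{\le k}=(x_1,\dots,x_k)$ and define the marginals and the conditional marginals by
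$$q_k(x_{\le k})=\int f(x)\,dx_{k+1}\cdots dx_d,\qquad p_k(t\mid x_{<k})=\frac{q_k(x_{<k},t)}{q_{k-1}(x_{<k})}.$$
Thus $q_d=f$, $q_0=\int f$, and
$$f(x)=q_0\prod_{k=1}^d p_k(x_k\mid x_{<k}). \tag{2}$$

A function is *log-concave* if its logarithm is concave. We call $F$ *conditionally log-concave* if every density $p_k(\cdot\mid x_{<k})$ is log-concave. Prékopa's theorem [3] states that marginals of log-concave functions are log-concave. Hence a log-concave $F$ is conditionally log-concave.

## MAIN IDEA

On a fine grid, a good candidate has many almost equally good neighbours, and these are enough to fill the list. This lets us describe the output without referring to the grid. We call a point $\tilde x$ *$\beta$-greedy* if
$$q_k(\tilde x_{\le k})\ge e^{-\beta}\sup_t q_k(\tilde x_{<k},t)\qquad\text{for } k=1,\dots,d .$$
The resolution of the grid is measured by
$$\omega=\max\{|\log f(x)-\log f(x')|:\ \|x-x'\|_\infty\le K/N\}.$$
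For fixed $F$ and $K$, we have $\omega\to0$ as $N\to\infty$.

**Theorem 1.** *The grid point $\tilde x$ returned by the algorithm is $3\omega$-greedy.*

*Proof.* If $K\ge N$, every point is $\omega$-greedy, so let $K<N$. The score of a prefix of length $k$, multiplied by $N^{k-d}$, is within a factor $e^{\pm\omega}$ of $q_k$ at the corresponding point.

Let $t^*$ maximize $q_k(\tilde x_{<k},\cdot)$, with value $M$. There are $K$ nodes within distance $K/N$ of $t^*$. They give $K$ extensions of the retained prefix $\tilde x_{<k}$, each with normalized score at least $e^{-2\omega}M$. Since $\tilde x_{\le k}$ was retained, its normalized score is also at least $e^{-2\omega}M$. Hence $q_k(\tilde x_{\le k})\ge e^{-3\omega}M$. ∎

By continuity, a limit of $\beta$-greedy points with $\beta\to0$ is $0$-greedy. Therefore, if the $0$-greedy point is unique, the outputs converge to it as $N\to\infty$.

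### A model example

The main lower bounds come from the order statistics of $d$ independent exponential random variables. Let
$$\Delta=\{y: y_1\ge y_2\ge\dots\ge y_d\ge0\},\qquad f^\circ(y)=e^{-y_1-\dots-y_d}\,\mathbf 1_\Delta(y).$$
This function is log-concave, with maximum $f^\circ(0)=1$. For $y_1\ge\dots\ge y_k\ge0$, its marginal is
$$q_k^\circ(y_{\le k})=e^{-y_1-\dots-y_k}\,\frac{(1-e^{-y_k})^{d-k}}{(d-k)!}. \tag{3}$$
So at step $k$, with $n=d-k+1$, a greedy point maximizes
$$h_n(t)=e^{-t}(1-e^{-t})^{n-1}$$
over $0\le t\le y_{k-1}$, where $y_0=\infty$. The unique maximizer of $h_n$ on $[0,\infty)$ is $\log n$. Hence the unique $0$-greedy point is
$$y^\circ=(\log d,\ \log(d-1),\ \dots,\ \log 1),\qquad f^\circ(y^\circ)=1/d!. \tag{4}$$

Each coordinate is kept large to leave room for the later ones, which then use almost none of that room. The function $f^\circ$ is discontinuous and has infinite TT-rank, so it will have to be modified. We first show that nothing essentially worse can happen.

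## ACCURACY OF THE ALGORITHM

### Estimate in terms of the dimension

**Theorem 2.** *If $F$ is log-concave and $\tilde x$ is $\beta$-greedy, then*
$$\max f\le e^{8(1+\beta)d}\,d!\;f(\tilde x).$$
*In particular, $L\le e^{8(1+3\omega)d}\,d!$.*

The proof is in the Appendix. We fix the first $i$ coordinates of $\tilde x$, sample the others, and compare these samples for all pairs of values of $i$. The comparison shows that, in geometric mean, the conditional density met $t$ steps after leaving the greedy path is at most $O(t)$ times the one on the path. The product of these factors gives $d!$.

### Estimate in terms of the TT-ranks

The second estimate replaces each mode size in (1) by a squared rank, and it needs a weaker assumption.

**Theorem 3.** *If $F$ is conditionally log-concave with TT-ranks $R_1,\dots,R_{d-1}$, and $\tilde x$ is $\beta$-greedy, then*
$$\max f\le e^{\beta d}\prod_{k=1}^{d-1}(32R_k)^2\;f(\tilde x).$$
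*In particular, $L\le e^{3\omega d}\prod_k(32R_k)^2$.*

*Proof.* Let $x^*$ maximize $f$. By (2) and the greedy property,
$$\frac{f(x^*)}{f(\tilde x)}\le e^{\beta d}\prod_{k=1}^d\frac{\max_t p_k(t\mid x^*_{<k})}{\max_t p_k(t\mid \tilde x_{<k})}.$$
The factor with $k=1$ equals one. By Lemma 2 in the Appendix, the factor with index $k\ge2$ is at most $(32R_{k-1})^2$. ∎

## WORST-CASE EXAMPLES

### Functions of polynomial TT-rank

**Theorem 4.** *There is an absolute constant $C$ with the following property. For every $d\ge2$, there is a log-concave $F$ with TT-ranks at most $d^C$ such that every $\frac1{50d^2}$-greedy point satisfies*
$$\max f\ge0.6\,d!\,f(\tilde x).$$
*For this function, $L\ge d!/2$ whenever $N\ge d^CK$.*

The proof, given in the Appendix, replaces each inequality defining $\Delta$ by a log-concave polynomial step. A variant of the example resists much larger values of $K$.

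**Corollary 5.** *There is an absolute constant $C'$ such that, for $1\le j\le d-2$, some log-concave $F$ with TT-ranks at most $d^{C'}$ has $L\ge(d-j)!/2$ for all $N\ge d^{C'}$ and all $K\le N^j$. This remains true if the first $j$ indices are merged.*

*Proof.* Take the function of Theorem 4 in $d-j$ variables and multiply it by $e^{\langle\theta,x\rangle}$. This preserves log-concavity and the ranks. For fixed $\theta_{>k}$, equality of the scores of two distinct prefixes of length $k$ is a nontrivial affine condition on $\theta_{\le k}$. So for almost every $\theta$ there are no ties on any grid. Choose such a $\theta$ very small. Then $f$ and its marginals change by factors arbitrarily close to one, and the run with $K=1$ still loses $(d-j)!/2$ for $N\ge d^{C'}$.

Now prepend $j$ variables on which the function does not depend. After these are processed, together or one by one, the list holds $K$ prefixes with identical continuations. At each later step, the best extension occurs $K$ times and fills the list. The algorithm therefore repeats the run with $K=1$. ∎

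### Arbitrary order of the variables

Suppose that the next variable may be chosen at runtime by any rule, even separately for each retained candidate. The score is still the sum of $\mathcal P$ over the unfixed indices. The proof of Theorem 1 shows that the output is $3\omega$-greedy for the order in which its own coordinates were fixed.

**Theorem 6.** *For every $d\ge2$, there are a log-concave $F$ and $\beta>0$ such that every point that is $\beta$-greedy for some order of the variables satisfies $\max f\ge0.6\,d!\,f(\tilde x)$. Consequently, for fixed $K$ and all sufficiently large $N$, every rule for choosing the order has $L\ge d!/2$.*

No bound on the ranks is claimed here. We regard $y$ as the coefficient vector of a polynomial and take its values at $d$ nodes near zero as the new variables. Fixing any $k$ of these values is then almost the same as fixing $y_1,\dots,y_k$. The details are in the Appendix.

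### Functions of bounded TT-rank

The square of the rank in Theorem 3 cannot be lowered.

**Theorem 7.** *For all $d,R\ge2$, there is a conditionally log-concave $F$ with TT-ranks at most $R$ such that, for every fixed $K$,*
$$\lim_{N\to\infty}L\ge e^{-2}(R/9)^{2(d-1)}.$$

*Proof.* We work on $[1,2]^d$. Let $\lambda_0,\dots,\lambda_{R-1}$ be the piecewise linear hat functions for $R$ equally spaced nodes from $1$ to $2$. Put
$$\Gamma(x,t)=c(x)\,e^{-t}\sum_{j=0}^{R-1}\lambda_j(x)\,t^{j^2},\qquad F=\Gamma(1,x_1)\prod_{k=2}^d\Gamma(x_{k-1},x_k),$$
where $c(x)>0$ makes $\int_1^2\Gamma(x,t)^2dt=1$. The ranks are at most $R$, and $p_k(t\mid x_{<k})=\Gamma(x_{k-1},t)^2$ with $x_0=1$.

For each $x$, at most two consecutive terms of the sum are nonzero, say those with indices $j$ and $j+1$. Let $\theta$ be the share of the second term in the sum at the point $t$. Differentiation gives
$$t^2\,\partial_t^2\log\Gamma=\theta(1-\theta)(2j+1)^2-j^2-\theta(2j+1)=-\bigl(j-\theta(2j+1)\bigr)^2\le0 .$$
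So $F$ is conditionally log-concave.

Since $\Gamma(1,t)$ is proportional to $e^{-t}$, the unique $0$-greedy point is $(1,\dots,1)$. We have $\Gamma(1,1)^2=2/(1-e^{-2})<2.4$ and $\Gamma(1,2)^2=e^{-2}\Gamma(1,1)^2$. With $a=(R-1)^2\ge R^2/4$,
$$\Gamma(2,2)^2\ge \frac{e^{-2}\,2^{2a}}{\int_1^2t^{2a}dt}\ge e^{-2}a .$$
As $4\cdot2.4\cdot e^2<81$, the ratio $f(2,\dots,2)/f(1,\dots,1)$ is at least the stated bound. ∎

We can now give the worst case for log-concave functions. For fixed $K$, let $\mathcal L(d,R)$ be the supremum of $\limsup_{N\to\infty}L$ over all positive continuous log-concave $F$ with TT-ranks at most $R$.

**Corollary 8.** *There are absolute constants $c_1,c_2>0$ such that, for all $d,R\ge2$ and $K\ge1$,*
$$\min(d,R)^{c_1d}\le\mathcal L(d,R)\le\min(d,R)^{c_2d}.$$
*If $R\ge d^C$, with $C$ from Theorem 4, then $d!/2\le\mathcal L(d,R)\le e^{8d}d!$.*

*Proof.* The upper bounds follow from Theorems 2 and 3, and the last lower bound from Theorem 4.

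For the first lower bound, we multiply copies of one example on disjoint consecutive blocks of variables and leave the remaining variables unused. This does not increase the ranks. A $\beta$-greedy point of the product is $\beta$-greedy in each block, so the losses multiply.

Let $m=\min(d,\lfloor R^{1/C}\rfloor)$. If $m\ge3$, Theorem 4 gives $\mathcal L\ge(0.6\,m!)^{\lfloor d/m\rfloor}$, which suffices.

Otherwise $\min(d,R)$ is bounded by an absolute constant, and any fixed two-variable example of rank two with loss above one suffices. Take $F=e^{3x_1/8}(3-x_1-x_2)$. Its marginal is log-concave, with $(\log q_1)'(0)=\frac34-\frac{15}{19}<0$. So the unique $0$-greedy point is $(0,0)$, whereas $F(\frac13,0)/F(0,0)=\frac89e^{1/8}>1$. ∎

## RELATED WORK

The closest result is (1), which is the only earlier accuracy guarantee for the algorithm that we know of. It is stated in [1] to be attained by some tensors. Grasedyck, Juschka and Löbbert [4] estimate the largest element of a low-rank tensor by power iterations, also with error bounds that depend on the number of entries. Their example of a rank-two matrix, in which a plateau hides a peak, shows why a grid-independent estimate needs a shape assumption. Sidiropoulos, Karakasis and Konar [5] prove that finding the smallest element is NP-hard already at rank two. Powers of a TT-tensor are used for optimization in [6]. These results do not address the accuracy of marginal maximization under log-concavity.

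For a log-concave density $f$ in $d$ variables, the value at the centroid is at least $e^{-d}\max f$ [7], and a random sample $X$ satisfies $\mathbb E\log(\max f/f(X))\le d$ [8]. Theorem 2 and example (4) give the analogue for iterated marginal modes, where the order is $d!$.

Our proof uses the triangular map of Knothe [9], which also underlies sampling from TT-tensors [10]. Entropy inequalities for this map with the remainder $r-1-\log r$ are known; see Cordero-Erausquin and Gozlan [11]. Lemma 1 is a version of that argument in which the second measure lives on a section. The last step of Lemma 2, which bounds a dimension through overlaps of distributions, is in the spirit of the bounds on positive semidefinite rank in [12].

## DISCUSSION

Maximizing a log-concave function is a convex problem, so our lower bounds describe the algorithm and not the difficulty of the task. By [8] and Markov's inequality, one random sample from $f$ loses at most $e^{2d}$ with probability at least $1/2$. On our examples, choosing the most probable values is therefore worse than sampling by a superexponential factor.

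The heuristics of [1] do not remove this effect. Corollary 5 treats merging and large $K$, and Theorem 6 treats reordering. The implementation in [1] takes the better of two sweeps from opposite ends. Both sweeps lose $\lfloor d/2\rfloor!/2$ at polynomial rank if we put the function of Theorem 4 on the first half of the variables and its mirror image on the second half. Finally, suppose the algorithm is run on $F^p$. The $p$-th root of the function in Theorem 6 is log-concave and then loses $(d!/2)^{1/p}$. So, without a rank restriction, a guarantee of $e^{O(d)}$ requires $p=\Omega(\log d)$.

A change of the score does help. Take $K=1$ and maximize the ratio $\sum\mathcal Y^2/\sum\mathcal Y$, with both sums over the completions of the prefix. This is the classical method of conditional expectations, and it costs one more sweep over the cores. The ratio of a prefix is a weighted mean of the ratios of its extensions, so it never decreases along the run. Hence $\mathcal Y[\tilde n]\ge e^{-3\omega/2}\int F^2/\int F$. For log-concave $F$ with maximizer $x^*$,
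$$\int F^2\ge2^{-d}\int F\Bigl(\frac{x+x^*}2\Bigr)^2dx\ge2^{-d}F(x^*)\int F .$$
The modified rule thus has $L\le e^{3\omega}4^d$.

Our constants are not optimized, and the upper bounds improve on (1) only on very fine grids. We have not treated the Chebyshev grids used in the experiments of [1]. We also do not know the best constant in place of $e^8$, the exact exponent of $R$ in Corollary 8, or whether Theorem 6 holds at polynomial rank.

## CONCLUSION

For positive continuous log-concave functions on fine uniform grids, the guarantee of optima_tt can be made independent of the grid size. The best such guarantee is $d!$ up to a factor $e^{O(d)}$, and it is $\min(d,R)^{\Theta(d)}$ for TT-ranks at most $R$. No fixed number of candidates avoids the factorial loss. Without a rank restriction, no order of the variables avoids it either.

## APPENDIX

### Proof of Theorem 2

Let $u$ be uniform on $[0,1]^d$. For $0\le i<d$, define $X^i=X^i(u)$ as follows. Put $X^i_j=\tilde x_j$ for $j\le i$. For $j>i$, let $X^i_j$ be the $u_j$-quantile of $p_j(\cdot\mid X^i_{<j})$. Then $X^i_j$ depends only on $u_{\le j}$, and
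$$A_{i,j}:=\frac{\partial X^i_j}{\partial u_j}=\frac1{p_j(X^i_j\mid X^i_{<j})}\qquad(j>i).$$
These functions are continuous and lie between two positive constants. Put $\tilde p_j=p_j(\tilde x_j\mid\tilde x_{<j})$ and
$$b_{i,j}=1-\mathbb E\log(\tilde p_jA_{i,j}),\qquad\varphi(v)=e^v-1-v\ge0 .$$
The greedy property gives
$$b_{i,i+1}\le B:=1+\beta. \tag{5}$$

**Lemma 1.** *If $f$ is log-concave, then*
$$\log\frac{\max f}{f(\tilde x)}\le\sum_{j=1}^db_{0,j}, \tag{6}$$
*and for $0\le i<k<d$,*
$$\sum_{j=k+1}^d\varphi(b_{i,j}-b_{k,j})\le\sum_{j=i+1}^kb_{i,j}. \tag{7}$$

*Proof.* Restricting $f$ to $x_{\le i}=\tilde x_{\le i}$ preserves log-concavity and the later conditional marginals. So we may take $i=0$. We also normalize $q_0=1$. By (2), $f(X^0)\prod_jA_{0,j}=1$.

Let $Z$ be either $X^k$ or the constant map equal to a maximizer $x^*$ of $f$. Put $r_j=(\partial Z_j/\partial u_j)/A_{0,j}\ge0$. For $0<\theta<1$, the map $T=(1-\theta)X^0+\theta Z$ takes values in the cube. Its $j$-th coordinate depends only on $u_{\le j}$ and increases in $u_j$. Substituting one variable at a time, starting with $u_d$, gives
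$$\mathbb E\Bigl[f(T)\prod_j A_{0,j}(1-\theta+\theta r_j)\Bigr]\le1 .$$
By Jensen's inequality and log-concavity,
$$\theta\,\mathbb E\log\frac{f(Z)}{f(X^0)}+\sum_j\mathbb E\log(1-\theta+\theta r_j)\le0 .$$
The $r_j$ are bounded, so dividing by $\theta$ and letting $\theta\to0$ yields
$$\mathbb E\log\frac{f(Z)}{f(X^0)}+\sum_{j=1}^d\mathbb E(r_j-1)\le0. \tag{8}$$

For $Z=x^*$, all $r_j$ vanish. Since $\mathbb E\log(f(X^0)/f(\tilde x))=\sum_j(b_{0,j}-1)$, inequality (8) gives (6).

For $Z=X^k$, we have $r_j=0$ for $j\le k$, and (2) gives
$$\log\frac{f(X^k)}{f(X^0)}=\sum_{j\le k}\log(\tilde p_jA_{0,j})-\sum_{j>k}\log r_j .$$
Thus (8) reads $\sum_{j>k}\mathbb E\,\varphi(\log r_j)\le\sum_{j\le k}b_{0,j}$. Finally, $\varphi$ is convex and $\mathbb E\log r_j=b_{0,j}-b_{k,j}$, which proves (7). ∎

We now compare $b_{i,j}$ with $\log(j-i)$. Define
$$\delta_{i,j}=b_{i,j}-\log(j-i),\qquad D_{i,t}=\sum_{s=1}^t\delta_{i,i+s},\qquad\gamma_t=\max_{0\le i\le d-t}\frac{D_{i,t}}t .$$
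By (6), it suffices to show $\gamma_d\le8B$. Let $H_n=1+\frac12+\dots+\frac1n$, with $H_0=0$. We claim that for $2\le n\le d$,
$$H_{n-1}\gamma_n\le\frac12+\sum_{t=1}^{n-1}\Bigl(\frac1{t+1}+\frac2n\Bigr)\gamma_t. \tag{9}$$

We bound $D_{0,n}$; the argument for $D_{i,n}$ only shifts the indices. For $1\le k<j$, the tangent to $\varphi$ at $\log\frac j{j-k}$ gives
$$\varphi(b_{0,j}-b_{k,j})\ge\frac k{j-k}-\log\frac j{j-k}+\frac k{j-k}(\delta_{0,j}-\delta_{k,j}).$$
Insert this into (7) for $k<j\le n$, and drop the nonnegative terms with $j>n$. The right side of (7) equals $D_{0,k}+\log k!$. Using $\binom nk k!\le n^k$ and dividing by $k$, we obtain
$$\sum_{j=k+1}^n\frac{\delta_{0,j}}{j-k}\le\sum_{t=1}^{n-k}\frac{\delta_{k,k+t}}t+\gamma_k+\log n-H_{n-k}. \tag{10}$$

Sum (10) over $k=1,\dots,n-1$. By summation by parts, the left side becomes
$$\sum_{j=1}^nH_{j-1}\delta_{0,j}=H_{n-1}D_{0,n}-\sum_{t<n}\frac{D_{0,t}}t\ge H_{n-1}D_{0,n}-\sum_{t<n}\gamma_t .$$
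On the right side, with $m=n-k$,
$$\sum_{t=1}^m\frac{\delta_{k,k+t}}t=\frac{D_{k,m}}m+\sum_{t<m}\frac{D_{k,t}}{t(t+1)}\le\gamma_m+\sum_{t<m}\frac{\gamma_t}{t+1}.$$
The sum of these bounds over $m=1,\dots,n-1$ is $\sum_{t<n}n\gamma_t/(t+1)$. Also, $H_m\ge\log m+\frac12$ and $\log(n^n/n!)\le n-1$, so $\sum_{m<n}(\log n-H_m)\le n/2$. Dividing by $n$ proves (9).

From (5) and (9) we get, in turn,
$$\gamma_1\le B,\quad\gamma_2\le2B,\quad\gamma_3\le\tfrac52B,\quad\gamma_4\le\tfrac{11}4B,\quad\gamma_5\le3B,$$
for those indices that do not exceed $d$. Let $\gamma_n$ be the largest of $\gamma_1,\dots,\gamma_d$. We may assume $n\ge6$ and $\gamma_n>0$. The coefficients on the right side of (9) add up to $H_{n-1}+1-\frac1n$. Therefore
$$\sum_{t<n}\Bigl(\frac1{t+1}+\frac2n\Bigr)(\gamma_n-\gamma_t)\le\gamma_n+\frac12 .$$
All terms on the left are nonnegative, so we may keep only $\sum_{t\le5}(\gamma_n-\gamma_t)/(t+1)$. Since $\frac12+\dots+\frac16=1.45$, this gives
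$$0.45\,\gamma_n\le\frac12+\sum_{t\le5}\frac{\gamma_t}{t+1}\le3.35\,B .$$
Hence $\gamma_d\le\gamma_n\le8B$. ∎

### Conditional marginals of a low-rank function

**Lemma 2.** *Let $F$ be conditionally log-concave, let $k\ge2$, and put $R=R_{k-1}$. For any $x,x'\in[0,1]^{k-1}$,*
$$\max_tp_k(t\mid x')\le(32R)^2\max_tp_k(t\mid x).$$

*Proof.* Write $p_\xi=p_k(\cdot\mid\xi)$. Rescale $t$ so that $\max p_x=1$, and suppose that $T:=\max p_{x'}>1024R^2$. We will find a weight under which $R+1$ slices of $F$ are nearly orthogonal.

*Step 1: slopes.* Let $t'$ be a mode of $p_{x'}$. The lower and upper quartiles of $p_x$ are at least $1/2$ apart. So one of them, $t_0$, is at distance at least $1/4$ from $t'$. By symmetry, assume $t_0>t'$.

Let $\sigma$ be a subgradient of $-\log p_x$ at $t_0$. If $\sigma\ne0$, the mass on one side of $t_0$ is at most $1/|\sigma|$. Hence $|\sigma|\le4$.

Let $t_1=t_0-\frac18$, and let $\sigma'$ be a subgradient of $-\log p_{x'}$ at $t_1$. Then $\sigma'>T/2$, since otherwise
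$$1\ge\int_{t'}^{t'+1/8}p_{x'}\ge T\int_0^{1/8}e^{-Tv/2}dv=2(1-e^{-T/16})>1 .$$

*Step 2: reweighting.* Put $w(t)=\exp(-T(t-t_0)^2+\sigma t)$, and let $\hat p_\xi$ be the density proportional to $wp_\xi$. It has a unique mode $\mu(\xi)$, which is therefore continuous in $\xi$.

By construction, $\mu(x)=t_0$. The function $-\log\hat p_{x'}$ has the positive subgradient $\sigma'-T/4-\sigma$ at $t_1$, so $\mu(x')\le t_1$. Hence the segment from $x'$ to $x$ contains points $\xi_0,\dots,\xi_R$ with $\mu(\xi_a)=t_1+a/(8R)$.

For $t\ge\mu(\xi)$ and $r>0$, strong convexity of $-\log\hat p_\xi$ gives $\hat p_\xi(t+r)\le e^{-Tr^2}\hat p_\xi(t)$. So the mass to the right of $\mu(\xi)+r$ is at most $e^{-Tr^2}$, and the same holds on the left. Split the following integral at the midpoint of the two modes and apply the Cauchy–Schwarz inequality to each part:
$$\int\sqrt{\hat p_{\xi_a}\hat p_{\xi_b}}\le2\exp\Bigl(-\frac{T(a-b)^2}{512R^2}\Bigr)\le2e^{-2(a-b)^2}. \tag{11}$$

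*Step 3: rank.* Let $\psi_a(t,z)$ be the function $\sqrt{w(t)}\,F(\xi_a,t,z)$ normalized in $L^2$, where $z=x_{>k}$. By the TT-representation, $\psi_0,\dots,\psi_R$ lie in a space of dimension at most $R$.

Since $\int\psi_a^2\,dz=\hat p_{\xi_a}$, the Cauchy–Schwarz inequality in $z$ bounds $|\langle\psi_a,\psi_b\rangle|$ by (11). As $4\sum_{l\ge1}e^{-2l^2}<1$, the Gram matrix is strictly diagonally dominant. So the $R+1$ functions are linearly independent, a contradiction. ∎

### Proof of Theorem 4

*Step 1: construction.* Let $A$ be a sufficiently large absolute integer constant, and put
$$\Lambda=\log d,\qquad\varepsilon=d^{-A},\qquad\ell=d^{3A},\qquad\rho=\varepsilon/d!.$$
Let $\Phi$ be the distribution function of the density proportional to $(1-s^2)^\ell$ on $[-1,1]$. On this interval, $\Phi$ is a polynomial of degree $2\ell+1$, and it is log-concave by Prékopa's theorem. The normalizing integral is at least $2/(\ell+1)$, so $\Phi(-a)=1-\Phi(a)\le\ell e^{-\ell a^2}$ for $0\le a\le 1$.

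For $|t|\le\Lambda$, define $\kappa(t)=\Phi\bigl((t+\varepsilon/2)/(2\Lambda)\bigr)\in(0,1]$. For $a=\varepsilon/(4\Lambda)$, we have $\ell a^2=d^A/(16\log^2d)\ge\log(\ell/\rho)$ for all $d\ge2$, if $A$ is large. Hence
$$\kappa(t)\ge1-\rho\ \text{ for }t\ge0,\qquad\kappa(t)\le\rho\ \text{ for }t\le-\varepsilon .$$
On $[0,\Lambda]^d$, put
$$F(y)=e^{-(y_1+\dots+y_d)/2}\prod_{k=1}^{d-1}\kappa(y_k-y_{k+1}).$$
This function is positive and log-concave. Expanding each $\kappa(y_k-y_{k+1})$ in powers of $y_k$ gives TT-ranks at most $2\ell+2$.

*Step 2: marginals.* Let $M_0=1$. For $1\le n<d$ and $z_0=t\in[0,\Lambda]$, let
$$M_n(t)=n!\int_{[0,\Lambda]^n}\prod_{j=1}^n\kappa(z_{j-1}-z_j)^2e^{-z_j}\,dz .$$
We claim that
$$(1-\rho)^{2n}(1-e^{-t})^n\le M_n(t)\le e^{n^2\varepsilon}(1-e^{-t-n\varepsilon})^n+\varepsilon .$$
For the lower bound, integrate only over $t\ge z_1\ge\dots\ge z_n\ge0$. For the upper bound, the region where $z_j>z_{j-1}+\varepsilon$ for some $j$ contributes at most $n!\rho\le\varepsilon$. On the remaining region, the shifted variables $z_j+(n-j)\varepsilon$ are ordered and lie in $[0,t+n\varepsilon]$, which gives the first term. It follows that
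$$|M_n(t)-(1-e^{-t})^n|\le\eta:=4d^2\varepsilon. \tag{12}$$

*Step 3: greedy points.* Let $\tilde y$ be $\frac1{50d^2}$-greedy. We show by induction on $k$ that $|\tilde y_k-\log n|<\frac1{2d}$, where $n=d-k+1$. The function $q_k(\tilde y_{<k},t)$ is proportional to
$$v(t)=\kappa(\tilde y_{k-1}-t)^2e^{-t}M_{n-1}(t),$$
with the first factor omitted for $k=1$. For $k>1$, the induction hypothesis gives $\tilde y_{k-1}>\log(n+1)-\frac1{2d}\ge\log n$. Put $h^*=h_n(\log n)\ge1/(ed)$. By (12),
$$v(t)\le h_n(t)+\eta\ \text{ for all }t,\qquad v(\log n)\ge h^*-2\eta .$$

For $n\ge2$, we have $(\log h_n)''(t)\le-(n-1)e^{-t}$. This is at most $-\frac13$ when $|t-\log n|\le\frac1{2d}$. By concavity of $\log h_n$,
$$h_n(t)\le e^{-1/(24d^2)}h^*\qquad\text{if }|t-\log n|\ge\tfrac1{2d}.$$
The same is clear for $h_1(t)=e^{-t}$. For such $t$ and large $A$,
$$\frac{v(t)}{v(\log n)}\le\frac{e^{-1/(24d^2)}+ed\eta}{1-2ed\eta}<e^{-1/(50d^2)}.$$
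So $\tilde y_k$ is not such a $t$, which completes the induction.

Consequently, $f(\tilde y)\le e^{-\sum_k\tilde y_k}\le e^{1/2}/d!$, while $f(0)\ge(1-\rho)^{2d}$. For large $A$, the ratio is at least $0.6\,d!$.

*Step 4: the grid.* The argument of $\Phi$ is always at least $-\frac12$. There, by log-concavity,
$$\frac{\Phi'}\Phi\le\frac{(3/4)^\ell}{\int_{1/2}^1s(1-s^2)^\ell ds}\le3(\ell+1).$$
After rescaling to the unit cube, $\log f$ is therefore $O(d\ell)$-Lipschitz in the maximum norm. For large $C$, the condition $N\ge d^CK$ gives $3\omega\le\frac1{100d^2}$. Theorem 1 applies, and $\max\mathcal P\ge e^{-\omega}\max f$. Hence $L\ge0.6\,e^{-\omega}d!\ge d!/2$. ∎

### Proof of Theorem 6

*Step 1: construction.* For an integer $\nu\ge2$, define on $\mathbb R^d$
$$g_\nu(y)=\exp\bigl(-y_1-\dots-y_d-\nu\operatorname{dist}_1(y,\Delta)\bigr),$$
where the distance is taken in the $\ell_1$-norm. This function is positive, continuous and log-concave, and $g_\nu(y)\le e^{-\|y\|_1}$.

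Let $Q_y(s)=\sum_jy_js^{j-1}$ and $z_i=Q_y(i/\nu)$ for $i=1,\dots,d$. Then $z=V_\nu y$, where the Vandermonde matrices $V_\nu$ are invertible and uniformly bounded in $\nu$. Put
$$f_\nu(z)=g_\nu(V_\nu^{-1}z)\quad\text{for }z\in[-\nu,\nu]^d,$$
extended by zero outside this cube. Its maximum is $f_\nu(0)=1$.

Let $z^\nu$ be any sequence such that $z^\nu$ is $\frac1\nu$-greedy for $f_\nu$ in some order $\pi=\pi_\nu$. We show that
$$\limsup_\nu f_\nu(z^\nu)\le1/d!. \tag{13}$$
Since the sequence is arbitrary, the theorem then holds with $F=\sqrt{f_\nu}$ and $\beta=1/\nu$ for large $\nu$.

*Step 2: change of variables.* Let $w_k$ be the divided difference of $Q_y$ at the nodes $\pi(1)/\nu,\dots,\pi(k)/\nu$. It is a linear combination of $z_{\pi(1)},\dots,z_{\pi(k)}$ in which the last coefficient is nonzero. Such a triangular substitution multiplies each marginal by a constant and reparametrizes each one-dimensional maximization. So the image $w^\nu$ of $z^\nu$ is $\frac1\nu$-greedy, in the natural order, for $\phi_\nu(w):=f_\nu(z(w))$.

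The divided difference of $s^{j-1}$ at these $k$ nodes is $0$ for $j<k$, is $1$ for $j=k$, and is $O(1/\nu)$ for $j>k$. Thus $w=U_\nu y$ with $U_\nu\to I$, whatever the orders are. This has three consequences:

- $\phi_\nu(w)\le e^{-\|w\|_1/2}$ for large $\nu$;
- if $v^\nu\to v$, then $\limsup\phi_\nu(v^\nu)\le f^\circ(v)$;
- if, in addition, $v$ is interior to $\Delta$, then $\phi_\nu(v^\nu)\to f^\circ(v)$.

Let $q^\nu_k$ be the marginals of $\phi_\nu$. Fatou's lemma and its reverse form give, for $v^\nu\to v$ in $\mathbb R^k$,
$$\limsup q_k^\nu(v^\nu)\le q^\circ_k(v),\qquad\text{and}\quad q_k^\nu(v^\nu)\to q_k^\circ(v)\ \text{ if }v_1>\dots>v_k>0. \tag{14}$$

*Step 3: convergence.* We show by induction on $k$ that $w^\nu_k\to y_k^\circ$, with $y^\circ$ from (4). Suppose $w^\nu_{<k}\to y^\circ_{<k}$, and put $y_0^\circ=\infty$. By the greedy property, (14) and (3),
$$\liminf q_k^\nu(w^\nu_{\le k})\ge\sup_{0<t<y^\circ_{k-1}}q_k^\circ(y^\circ_{<k},t)=q_k^\circ(y^\circ_{\le k})>0 .$$
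The exponential bound on $\phi_\nu$ shows that the sequence $w^\nu_k$ is bounded. By (14), each of its limit points maximizes $q^\circ_k(y^\circ_{<k},\cdot)$, and therefore equals $y^\circ_k$.

Thus $w^\nu\to y^\circ$ and $\limsup\phi_\nu(w^\nu)\le f^\circ(y^\circ)=1/d!$, which is (13). ∎

## REFERENCES

1. A. Chertkov, G. Ryzhakov, G. Novikov, and I. Oseledets, "Optimization of functions given in the tensor train format," arXiv:2209.14808, 2022.
2. I. Oseledets, "Tensor-train decomposition," *SIAM J. Sci. Comput.*, vol. 33, 2011.
3. A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, 1973.
4. L. Grasedyck, L. Juschka, and C. Löbbert, "Finding entries of maximum absolute value in low-rank tensors," arXiv:1912.02072, 2019.
5. N. D. Sidiropoulos, P. Karakasis, and A. Konar, "Minimizing low-rank models of high-order tensors: Hardness, span, tight relaxation, and applications," arXiv:2210.11413, 2022.
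6. M. B. Soley, P. Bergold, and V. S. Batista, "Iterative power algorithm for global optimization with quantics tensor trains," *J. Chem. Theory Comput.*, vol. 17, 2021.
7. M. Fradelizi, "Sections of convex bodies through their centroid," *Arch. Math.*, vol. 69, 1997.
8. S. Bobkov and M. Madiman, "The entropy per coordinate of a random vector is highly constrained under convexity conditions," *IEEE Trans. Inf. Theory*, vol. 57, 2011.
9. H. Knothe, "Contributions to the theory of convex bodies," *Michigan Math. J.*, vol. 4, 1957.
10. S. Dolgov, K. Anaya-Izquierdo, C. Fox, and R. Scheichl, "Approximation and sampling of multivariate probability distributions in the tensor train decomposition," *Stat. Comput.*, vol. 30, 2020.
11. D. Cordero-Erausquin and N. Gozlan, "Transport proofs of weighted Poincaré inequalities for log-concave distributions," arXiv:1407.3217, 2014.
12. T. Lee, Z. Wei, and R. de Wolf, "Some upper and lower bounds on PSD-rank," *Math. Program.*, vol. 162, 2017.
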